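# Dini Thresholds for the Boundary Criterion of Calmness

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C31, 49J52, 46B20.

*Key words and phrases.* calmness, error bounds, Clarke regularity, approximate midconvexity, Dini condition.

**Abstract.** Henrion and Jourani proved that a convex inequality in a Banach space is calm wherever the origin avoids the boundary of the subdifferential, and that Clarke regularity cannot replace convexity. We measure how much convexity is needed. Consider locally Lipschitz, Clarke regular functions that are midpoint convex up to an error $\|h\|\omega(\|h\|)$, where $\omega$ is a concave modulus. In every infinite-dimensional Banach space, the criterion holds for this class exactly when $\int_0^1\omega(r)\,dr/r<\infty$. The criterion can fail even if the boundary condition holds uniformly on the whole space. If $\int_0^1\omega(r)^2\,dr/r=\infty$, every infinite-dimensional Banach space carries a function of this class whose subdifferential boundaries all keep a fixed distance from the origin, although calmness fails at every level. In $\ell^1$ this happens as soon as the first integral diverges. In Hilbert space the exponent 2 is exact, provided the fixed distance exceeds $1/\sqrt2$ times the Lipschitz constant.

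## 1 Introduction

A multifunction $M$ is *calm* at a point $(\bar y,\bar x)$ of its graph if, for some constant $\Lambda$,

$$d(x,M(\bar y))\le \Lambda\, d(y,\bar y)$$

whenever $x\in M(y)$ and $(y,x)$ is close to $(\bar y,\bar x)$. We study this property for the constraint system

$$M(y):=\{x\in X\mid f(x)\le y\}\qquad(y\in\mathbb R) \tag{1}$$

in a Banach space $X$. For convex $f$, Henrion and Jourani [9, Cor. 3.4] obtained calmness at $(f(\bar x),\bar x)$ from the condition

$$0\notin\operatorname{bd}\partial f(\bar x). \tag{2}$$

In finite dimensions, (2) with Clarke's subdifferential $\partial^c$ suffices for every locally Lipschitz function that is regular in the sense of Clarke [10]. Example 3.8 of [9] shows that it does not suffice for such functions on $\ell^1$.

Condition (2) has since become central to the stability theory of error bounds; see [13], [14] for convex data. That theory was extended to subsmooth and quasi-subsmooth data in [17], [18]. There, the subgradient inequality is assumed to hold up to an error that is small uniformly in the direction.

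The counterexample in [9] leaves two questions open. The first is how close to convex a counterexample can be. We measure this by the inequality

$$f(x+h)+f(x-h)-2f(x)\ge-\|h\|\,\omega(\|h\|)\qquad\forall x,h\in X. \tag{3}$$

The second is whether the failure comes only from testing at a single point. In infinite dimensions, point criteria are usually repaired by imposing them uniformly on a neighborhood, as in Ioffe's criterion [11]. For (2), this repair reads

$$d(0,\operatorname{bd}\partial^cf(x))\ge c>0\qquad\text{for all $x$ near $\bar x$}. \tag{4}$$

The function in [9] violates (4), because arbitrarily close to $\bar x$ it has local minimizers near which it is independent of one coordinate.

Put $I_p(\omega):=\int_0^1\omega(r)^p\,dr/r$. For locally Lipschitz, regular functions satisfying (3) with a concave modulus $\omega$, we prove the following.

| Condition | Infinite-dimensional space | Implies calmness exactly when | Reference |
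|---|---|---|---|
| (2) | any Banach space | $I_1(\omega)<\infty$ | Theorem 3.2 |
| (4) | $\ell^1$, $c_0$, $L^1[0,1]$, $C[0,1]$ | $I_1(\omega)<\infty$ | Corollary 4.4 |
| (4), for 1-Lipschitz $f$ and fixed $c\in(1/\sqrt2,1)$ | Hilbert space | $I_2(\omega)<\infty$ | Theorem 5.2 |

The main example is Theorem 4.3. If $I_2(\omega)=\infty$, it gives, on any infinite-dimensional Banach space, a function of this class that satisfies (4) on the whole space and fails to be calm at every level. Its critical points form a nowhere differentiable curve. The function varies along this curve, yet at each point of the curve it increases at a definite rate in every direction.

Several ingredients are borrowed. The passage from (3) to a subgradient inequality under Dini's condition is classical; compare [4, Sec. 2.1]. Weak\* null sequences were used in [3] to separate directional from uniform first-order behavior. The role of $I_p$ for curves is known from the traveling salesman theorems [12], [15] and their Banach space versions [2], [7], and our curve is a variant of the snowflakes in the last two papers. Lemma 4.2 is a one-sided relative of the regularized distance in [16, Ch. VI].

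## 2 Notation

Throughout, $X$ is a real Banach space, $B(x,r)$ is a closed ball, $B^*$ is the closed unit ball of $X^*$, and $d_K=d(\cdot,K)$. Boundaries refer to the norm topology. The letter $C$ denotes absolute constants, which may change from line to line.

For a locally Lipschitz $f:X\to\mathbb R$, we write $f'(x;h)$ and $f^0(x;h)$ for the usual and the Clarke directional derivative. The function is *regular* at $x$ if the first exists and equals the second for all $h$ [5]. The multifunction $M$ is always (1). We call

$$m_f(x):=d(0,\operatorname{bd}\partial^cf(x))$$

the *margin* of $f$ at $x$. For $c>0$, the inequality $m_f(x)\ge c$ means that

$$\text{either}\quad d(0,\partial^cf(x))\ge c\quad\text{or}\quad f^0(x;h)\ge c\|h\|\ \ \forall h\in X. \tag{5}$$

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Thus $\omega(r)/r$ is nonincreasing. For any $q\in(0,1)$, the integral $I_p(\omega)$ is finite if and only if $\sum_n\omega(q^n)^p$ is. For example, if $\omega(r)=|\log r|^{-\alpha}$ near $0$, then $I_p(\omega)<\infty$ means $\alpha p>1$. Finiteness of $I_p$ is unaffected by passing to the modulus $\omega_\delta:=\delta\min\{\omega,1\}$, where $\delta>0$.

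A function satisfying (3) is called *$\omega$-midconvex*. For $\|v\|=1$, its difference quotients $q(t)=(f(x+tv)-f(x))/t$ satisfy

$$q(2t)\ge q(t)-\omega(t)/2\qquad\forall t>0. \tag{6}$$

We denote by $\mathcal R_\omega(X)$ the class of locally Lipschitz, $\omega$-midconvex functions on $X$ that are regular at every point.

Finally, $\ell^p$ is *finitely representable* in $X$ if $X$ contains $(1+\varepsilon)$-isomorphic copies of $\ell^p_n$ for all $n$ and all $\varepsilon>0$. We use two facts about infinite-dimensional $X$. By Dvoretzky's theorem, $\ell^2$ is finitely representable in $X$ [1]. By the Josefson–Nissenzweig theorem, $X^*$ contains a weak\* null sequence of unit vectors [6, Ch. XII].

## 3 The boundary condition at a single point

We begin with a test for midconvexity and regularity that will serve in all our examples.

**Lemma 3.1** *Let $K\subseteq X$ be a set in which every point of $X$ has a nearest point. Let $g:X\to\mathbb R$ be Lipschitz, let $A>0$, and assume the following.*

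*(a) For each $x\notin K$, with $d=d_K(x)$, there is $x^*\in X^*$ such that*
$$g(y)\ge g(x)+\langle x^*,y-x\rangle-A\frac{\omega(d)}d\|y-x\|^2\qquad\forall y\in B(x,d/2).$$

*(b) On each ball $B(a,r)$ with $a\in K$, the function $g$ differs from some convex function by at most $Ar\omega(r)$.*

*Then $g$ is $36A\omega$-midconvex. At each $x\notin K$ it is regular, and*

$$g^0(x;h)\le g(x+h)-g(x)+A\frac{\omega(d)}d\|h\|^2\qquad\text{if }\|h\|<d/2. \tag{7}$$

**Proof.** Let $d=d_K(x)$. If $0<\|h\|\le d/2$, add the inequalities (a) for $y=x\pm h$ and use $\omega(d)/d\le\omega(\|h\|)/\|h\|$. This bounds the second difference below by $-2A\|h\|\omega(\|h\|)$. If $\|h\|>d/2$, then $x$ and $x\pm h$ lie in $B(a,3\|h\|)$ for some $a\in K$. Now (b) gives the lower bound $-12A\|h\|\omega(3\|h\|)\ge-36A\|h\|\omega(\|h\|)$.

For (7), let $y$ be near $x$ and let $t>0$ be small. Put $z=y+th$ and $\kappa=A\omega(d_K(z))/d_K(z)$. Applying (a) at $z$, first to $y$ and then to $z+h$, we get

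$$\frac{g(z)-g(y)}t\le\langle z^*,h\rangle+\kappa t\|h\|^2\le g(z+h)-g(z)+\kappa(1+t)\|h\|^2.$$

Letting $y\to x$ and $t\downarrow0$ yields (7). Replacing $h$ by $th$ in (7) shows that $g^0(x;h)\le\liminf_{t\downarrow0}(g(x+th)-g(x))/t$, which is regularity. ■

**Theorem 3.2** *Let $X$ be infinite dimensional and let $\omega$ be a modulus. The following are equivalent.*

*(i) $I_1(\omega)<\infty$.*

*(ii) For all $f\in\mathcal R_\omega(X)$ and all $\bar x$ with $0\notin\operatorname{bd}\partial^cf(\bar x)$, the multifunction $M$ is calm at $(f(\bar x),\bar x)$.*

**Proof.** (i) ⟹ (ii). Suppose first that $0\notin\partial^cf(\bar x)$. Then $f^0(\bar x;v)<-\alpha<0$ for some unit vector $v$. Hence $f(x+tv)\le f(x)-\alpha t$ for $x$ near $\bar x$ and small $t\ge0$. Taking $t=\max\{f(x)-f(\bar x),0\}/\alpha$ proves calmness. This case uses neither (i) nor (3).

Otherwise, (5) and regularity give $f'(\bar x;h)\ge c\|h\|$ for some $c>0$. Iterating (6), we obtain

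$$f(\bar x+h)-f(\bar x)\ge\|h\|\Big(c-\frac12\sum_{n\ge1}\omega(2^{-n}\|h\|)\Big).$$

By (i), the sum tends to zero with $\|h\|$, and calmness follows.

(ii) ⟹ (i). Assume $I_1(\omega)=\infty$. After replacing $\omega$ by $\omega_\delta$ for a small absolute constant $\delta$, we may assume $\omega\le\delta$, and it suffices to find a $C\omega$-midconvex counterexample.

The average $\bar\omega(r)=r^{-1}\int_0^r\omega$ lies between $\omega/2$ and $\omega$. Therefore $\varphi(r):=\int_r^1\bar\omega(s)\,ds/s$ is of class $C^2$, tends to infinity as $r\downarrow0$, and satisfies $r|\varphi'|\le\omega$ and $r^2|\varphi''|\le\omega$.

Fix a $C^2$ function $\beta:\mathbb R\to[0,1]$ supported in $(0,1)$ with $\beta(1/2)=1$, and a weak\* null sequence of unit vectors $u_k^*$. Define

$$\xi(r):=\sum_{k\ge1}\Big(1-\frac1k\Big)\beta(\varphi(r)-k)\,u_k^*,\qquad f(x):=\|x\|-\langle\xi(\|x\|),x\rangle,\qquad f(0):=0.$$

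At most one term of the sum is nonzero. So $\|\xi(r)\|<1$, $\xi(r)\to0$ weak\* as $r\downarrow0$, and

$$r\|\xi'(r)\|+r^2\|\xi''(r)\|\le C\omega(r). \tag{8}$$

For $0<s\le r$, this gives $s\|\xi(s)-\xi(r)\|\le C\omega(r)s\log(r/s)\le C\omega(r)(r-s)$. Consequently,

$$\big|f(y)-\|y\|+\langle\xi(r),y\rangle\big|\le C\omega(r)(r-\|y\|)\qquad\forall y\in B(0,r). \tag{9}$$

This implies condition (b) of Lemma 3.1 for $K=\{0\}$. With $r=\max\{\|x\|,\|y\|\}>0$, it also gives

$$|f(x)-f(y)|\le(1+C\omega(r))\|x-y\|+|\langle\xi(r),x-y\rangle|.$$

Hence $f$ is Lipschitz and $f^0(0;h)\le\|h\|$. Since $f'(0;h)=\|h\|$, the function is regular at $0$, with $\partial^cf(0)=B^*$.

To check (a), let $r=\|x\|>0$ and $y\in B(x,r/2)$. Taylor's formula and (8) give

$$f(y)-f(x)\ge\big(1-\langle\xi'(r),x\rangle\big)(\|y\|-\|x\|)-\langle\xi(r),y-x\rangle-C\frac{\omega(r)}r\|y-x\|^2.$$

The first factor is positive because $\delta$ is small. So (a) follows from the subgradient inequality for the norm. By Lemma 3.1, $f$ is $C\omega$-midconvex and regular everywhere.

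Finally, $M(0)=\{0\}$. Define $r_k\downarrow0$ by $\varphi(r_k)=k+1/2$. The infimum of $f$ on the sphere of radius $r_k$ is $r_k/k$, so $M$ is not calm at $(0,0)$. ■

**Remark 3.3** In Hilbert space, the margin of the counterexample at $0$ can be made arbitrarily close to its Lipschitz constant. Let $P_k$ be the orthogonal projection onto the line spanned by the $k$-th vector of an orthonormal sequence. Put

$$T(r):=I-\sum_{k\ge1}(1-1/k)\beta(\varphi(r)-k)P_k,\qquad f(x):=\big\|T(\|x\|)x\big\|,\qquad f(0):=0.$$

Then (8) holds for $T$, and (9) holds with the convex function $\|T(r)y\|$. Away from $0$, the second derivative of $x\mapsto T(\|x\|)x$ has norm at most $C\omega(\|x\|)/\|x\|$, which gives (a). Since $\|T(r)\|\le1$, the function $f$ is $(1+C\omega(r))$-Lipschitz on $B(0,r)$. Since $T(r)h\to h$ as $r\downarrow0$, we again have $f'(0;h)=f^0(0;h)=\|h\|$. The rest of the proof is unchanged.

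## 4 The boundary condition at all points

We first construct a curve that is almost straight at each scale, but whose direction escapes every finite-dimensional subspace as the scale shrinks. We then regularize the distance to it.

**Lemma 4.1** *Let $p\in[1,2]$, let $\ell^p$ be finitely representable in $X$, and let $\omega\le10^{-3}$ be a modulus with $I_p(\omega)=\infty$. Then there is a norm between $\|\cdot\|/3$ and $\|\cdot\|$, equal to $\|\cdot\|$ if $X$ is separable or a Hilbert space, with respect to which the following holds.*

*There are a continuous curve $\gamma:\mathbb R\to X$, with image $K$, and a unit functional $u^*$ such that $\langle u^*,\gamma(t)\rangle=t$ and:*

*(i) $\|\gamma(t+s)-\gamma(t)\|/|s|\to\infty$ as $s\to0$, uniformly in $t$;*

*(ii) for all $a\in K$ and $r>0$, some line $L$ through $a$ satisfies $|d_K-d_L|\le Cr\omega(r)$ on $B(a,r)$;*

*(iii) $d_K(a+\lambda h)/\lambda\to\|h\|$ as $\lambda\downarrow0$, for all $a\in K$ and $h\in X$.*

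**Proof.** *The norm.* Choose a closed separable subspace $Z$ in which $\ell^p$ is finitely representable, with $Z=X$ if $X$ is separable. Take a dense sequence $(z_i)$ in $Z$ and unit functionals with $\langle z_i^*,z_i\rangle=\|z_i\|$. Put

$$Y_k:=Z\cap\bigcap_{i\le k}\ker z_i^*,\qquad N(x):=\sup_kd(x,Y_k).$$

The seminorm $N$ is at most $\|\cdot\|$ and agrees with it on $Z$. Hence $N(x)\ge\|x\|-2d(x,Z)$. Since also $N(x)\ge d(x,Z)$, we get $N\ge\|\cdot\|/3$. In a Hilbert space, $\bigcap_kY_k=\{0\}$ implies $N=\|\cdot\|$.

For $y\in Y_k$ we have $N(x-y)\ge d(x,Y_k)$. From now on we use $N$ as the norm, and obtain

$$\lim_{k\to\infty}d(h,Y_k)=\|h\|\qquad\forall h\in X. \tag{10}$$

*The curve.* Split $\{1,2,\dots\}$ into consecutive finite intervals $J_1,J_2,\dots$ with $\sum_{n\in J_k}\omega(4^{-n})^p\ge2^p$. For $n\in J_k$, put $k(n)=k$ and $b_n=k\,\omega(4^{-n})$. For $n\le0$, put $k(n)=1$ and $b_n=0$.

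Fix a unit vector $u_0\in Z$ and a unit functional $u^*$ with $\langle u^*,u_0\rangle=1$. Let $E_0=\mathbb Ru_0$. Inductively, choose vectors $u_n,v_n$ ($n\in J_k$) of norm at most one, spanning a subspace $E_k\subseteq Y_k\cap\ker u^*$, such that

$$\Big\|\sum_{n\in J_k}(\alpha_nu_n+\beta_nv_n)\Big\|\ge\frac12\Big(\sum_{n\in J_k}\big(|\alpha_n|^p+|\beta_n|^p\big)\Big)^{1/p} \tag{11}$$

for all scalars. Such vectors exist in every subspace of $Z$ of finite codimension. Indeed, a subspace of codimension at most $m$ in $\ell^p_n$ contains a unit vector supported on any prescribed $m+1$ coordinates, and we may use disjoint supports.

As in Mazur's construction of basic sequences, we can therefore impose one more requirement. For each $j<k$, the space $E_k$ is to be annihilated by a fixed finite set of unit functionals that norms $E_0+\dots+E_j$ up to the factor 2. Then every finite sum of vectors $e_j\in E_j$ satisfies

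$$\max_j\|e_j\|\le4\Big\|\sum_je_j\Big\|. \tag{12}$$

Define

$$\gamma(t):=tu_0+\sum_{m\ge1}2^{-m}b_m\big(\cos(2^mt)u_m+\sin(2^mt)v_m\big).$$

The series converges uniformly, and $\langle u^*,\gamma(t)\rangle=t$. Fix $t$. For $n\in\mathbb Z$, put

$$V_n:=u_0+\sum_{1\le m\le n}b_m\big(-\sin(2^mt)u_m+\cos(2^mt)v_m\big),\qquad \ell_n:=2^{-n}\|V_n\|.$$

We have $\|V_n\|\ge\langle u^*,V_n\rangle=1$. Since $|\sin|^p+|\cos|^p\ge1$, inequality (11) shows that the terms with $m\in J_k$ sum to a vector of norm at least $k$. Applying (12) to the block $J_{k(n)-1}$ when $k(n)\ge2$, we find

$$\|V_n\|\ge\max\{1,k(n)/8\}. \tag{13}$$

In particular, $\|V_{n+1}-V_n\|\le2b_{n+1}\le0.032\|V_n\|$. Hence $0.4\,\ell_n\le\ell_{n+1}\le0.6\,\ell_n$.

*Flatness.* Let $|s|\le2^{-n}$. Use Taylor's formula for the terms with $m\le n$ and the trivial bound for the others:

$$\|\gamma(t+s)-\gamma(t)-sV_n\|\le4^{-n}\sum_{m\le n}2^mb_m+4\sum_{m>n}2^{-m}b_m.$$

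We have $\omega(4^{-m})\le\max\{2^{n-2m},1\}\,\omega(2^{-n})$, so the first term is at most $3\cdot2^{-n}k(n)\omega(2^{-n})$. We also have $k(n+j)\le(1+j)k(n)$, so the second is at most $12\cdot2^{-n}k(n)\omega(2^{-n})$. With (13), this gives

$$\|\gamma(t+s)-\gamma(t)-sV_n\|\le120\,\ell_n\,\omega(2^{-n})\qquad\text{if }|s|\le2^{-n}. \tag{14}$$

Since $\omega\le10^{-3}$, it follows that

$$\|\gamma(t+s)-\gamma(t)\|\ge\ell_n/4\qquad\text{if }2^{-n-1}\le|s|\le2^{-n}. \tag{15}$$

Now (13) and (15) prove (i).

For (ii), let $a=\gamma(t)$, let $n$ be the largest integer with $\ell_n\ge8r$, and put $L=a+\mathbb RV_n$. Then $2^{-n}\le\ell_n\le20r$. If $|s|>2^{-n}$, both $a+sV_n$ and $\gamma(t+s)$ are at distance at least $2r$ from $a$; for the latter, use (15) with a smaller index. So on $B(a,r)$, both $d_K$ and $d_L$ can be computed from the parameters $|s|\le2^{-n}$. Assertion (ii) now follows from (14).

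For (iii), apply (ii) with $r=\lambda\|h\|$. It remains to show that $d(h,\mathbb RV_n)\to\|h\|$ as $n\to\infty$. For fixed $k$, the distances $d(V_n,Y_k)$ are bounded, whereas $\|V_n\|\to\infty$. A nearest point to $h$ on $\mathbb RV_n$ has norm at most $2\|h\|$, so its distance to $Y_k$ tends to zero. Thus $\liminf_nd(h,\mathbb RV_n)\ge d(h,Y_k)$, and (10) completes the proof. ■

The function $d_K$ need not be regular where nearest points fail to be unique. The next lemma removes this defect without any smoothness of the norm.

**Lemma 4.2** *Let $\omega\le1/16$ be a modulus, and let $K\subseteq X$ be a set in which every point of $X$ has a nearest point. Suppose that for all $a\in K$ and $r>0$, some line $L$ through $a$ satisfies $|d_K-d_L|\le r\omega(r)$ on $B(a,7r)$. Then there is a $C\omega$-midconvex function $\rho$ such that, for all $x,y\in X$ and with $d=d_K(x)$,*

$$d\le\rho(x)\le(1+C\omega(d))\,d, \tag{16}$$

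$$\rho(x)-\rho(y)\le(1+C\omega(d))\|x-y\|. \tag{17}$$

*At each $x\notin K$, the function $\rho$ is regular and $d(0,\partial^c\rho(x))\ge1-C\omega(d)$.*

**Proof.** For each pair $(a,r)$, fix such a line $L$ and a unit functional $\xi$ that takes the value 1 at a unit direction vector of $L$. Then

$$\|x-a\|\le|\langle\xi,x-a\rangle|+2d_L(x).$$

With $\kappa=\omega(r)/r$, define on $B(a,7r)$ the function

$$g_{a,r}(x):=d_L(x)+\kappa\big[3r^2-16(d_L(x)-r)^2-\langle\xi,x-a\rangle^2\big].$$

Call $(a,r)$ *active* at $x$ if $x\in B(a,7r)$ and $g_{a,r}(x)\ge d=d_K(x)$. In that case the bracket is at least $-r^2$. Hence

$$|d_L(x)-r|\le r/2,\qquad|\langle\xi,x-a\rangle|\le2r,\qquad\|x-a\|\le5r,\qquad r/4\le d\le2r. \tag{18}$$

In particular, $B(x,d)\subseteq B(a,7r)$, and no pair is active at a point of $K$.

If $x\notin K$, some pair is active at $x$: take $r=d$ and a nearest point $a$, so that the bracket is at least $r^2$. Put $\rho=0$ on $K$, and

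$$\rho(x):=\sup\{g_{a,r}(x)\mid(a,r)\text{ active at }x\}\qquad(x\notin K).$$

Then $\rho\ge g_{a,r}$ on all of $B(a,7r)$, for every pair. An active pair satisfies $g_{a,r}(x)\le d+4r\omega(r)\le d+64d\omega(d)$, which proves (16).

Let $(a,r)$ be active at $x$, and let $p^*\in B^*$ be a subgradient of the convex function $d_L$ at $x$. Put

$$\theta:=1-32\kappa(d_L(x)-r),\qquad x^*:=\theta p^*-2\kappa\langle\xi,x-a\rangle\xi.$$

By (18), we have $\theta\ge0$, $\|x^*\|\le1+80\omega(d)$ and $\kappa\le2\omega(d)/d$. Expanding the two squares gives

$$\rho(y)\ge g_{a,r}(y)\ge g_{a,r}(x)+\langle x^*,y-x\rangle-17\kappa\|y-x\|^2\qquad\forall y\in B(x,d).$$

Choose active pairs whose values at $x$ tend to $\rho(x)$, and take a weak\* cluster point of the corresponding functionals. We obtain $x^*$ with $\|x^*\|\le1+80\omega(d)$ and

$$\rho(y)\ge\rho(x)+\langle x^*,y-x\rangle-34\frac{\omega(d)}d\|y-x\|^2\qquad\forall y\in B(x,d). \tag{19}$$

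This implies (17) when $\|y-x\|\le d$. When $\|y-x\|>d$, inequality (17) follows from (16), because $d_K$ is 1-Lipschitz.

Thus $\rho$ is Lipschitz. Condition (a) of Lemma 3.1 follows from (19), and condition (b) follows from (16) and the hypothesis on $K$. This gives midconvexity, and regularity outside $K$.

Finally, let $a$ be a nearest point to $x\notin K$, and put $h=(a-x)/4$. By (7) and (16), $\rho^0(x;h)\le-(1-C\omega(d))\|h\|$. So every element of $\partial^c\rho(x)$ has norm at least $1-C\omega(d)$. ■

**Theorem 4.3** *Let $X$ be an infinite-dimensional Banach space, and let $p\in[1,2]$ be such that $\ell^p$ is finitely representable in $X$; the value $p=2$ is always admissible. Let $\omega$ be a modulus with $I_p(\omega)=\infty$, and let $\varepsilon\in(0,1)$. Then there is a 1-Lipschitz function $f\in\mathcal R_\omega(X)$ with the following properties.*

*(i) $m_f(x)\ge(1-\varepsilon)/3$ for all $x\in X$. If $X$ is separable or a Hilbert space, then $m_f(x)\ge1-\varepsilon$ for all $x\in X$.*

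*(ii) For every $y\in\mathbb R$ there is a point $\bar x$ with $f(\bar x)=y$ such that $M$ is not calm at $(y,\bar x)$.*

**Proof.** Apply Lemma 4.1 to $\omega_\delta$ with $\delta$ small, and work in the norm it provides. Since $\|\gamma(t)\|\ge|t|$, nearest points in $K$ exist. By Lemma 4.1(ii), Lemma 4.2 applies with the modulus $C\omega_\delta$ and yields a function $\rho$.

Let $a\in K$. By (17), $\rho^0(a;h)\le\|h\|$. By (16) and Lemma 4.1(iii), $\rho'(a;h)=\|h\|$. So $\rho$ is regular at $a$ as well, and $\partial^c\rho(a)=B^*$. It follows that

$$f:=\rho+\delta u^*$$

is regular everywhere, $(1+C\delta)$-Lipschitz and $C\omega_\delta$-midconvex, and that $m_f\ge1-C\delta$ on $X$.

We have $f(\gamma(t))=\delta t$. Suppose that $M$ is calm at $(\delta t_0,\gamma(t_0))$ for some $t_0$. Then there is $\Lambda$ such that, for all $t>t_0$ close to $t_0$, some $x\in M(\delta t_0)$ satisfies $\|\gamma(t)-x\|\le\Lambda(t-t_0)$. Let $\gamma(s)$ be a nearest point to $x$ in $K$. Then

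$$\delta s\le\delta\langle u^*,x\rangle+\delta d_K(x)\le f(x)\le\delta t_0,$$

so $s\le t_0$. Consequently,

$$0<t-s\le\|\gamma(t)-\gamma(s)\|\le2\|\gamma(t)-x\|\le2\Lambda(t-t_0)\le2\Lambda(t-s).$$

As $t\downarrow t_0$, this contradicts Lemma 4.1(i). Hence (ii) holds.

Divide $f$ by $1+C\delta$ and take $\delta$ sufficiently small. Then $f$ is 1-Lipschitz and $\omega$-midconvex, with margin at least $1-\varepsilon$. Returning to the original, larger norm preserves the first two properties and reduces the margin by a factor of at most 3. ■

Together with [10], the theorem shows that (4) implies calmness for all regular Lipschitz functions on $X$ exactly when $X$ is finite dimensional. For $p=1$, Theorems 3.2 and 4.3 give the same threshold.

**Corollary 4.4** *Let $\ell^1$ be finitely representable in $X$, as it is in $\ell^1$, $c_0$, $L^1[0,1]$ and $C[0,1]$. For a modulus $\omega$, the following are equivalent.*

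*(i) $I_1(\omega)<\infty$.*

*(ii) For all $f\in\mathcal R_\omega(X)$, condition (4) implies calmness of $M$ at $(f(\bar x),\bar x)$.*

*(iii) For all $f\in\mathcal R_\omega(X)$ with $\inf_Xm_f>0$, the multifunction $M$ is calm at every point $(f(x),x)$.*

The uniform condition does not guarantee a Hölder estimate either, even at a unique minimizer.

**Example 4.5** In the proof of Theorem 4.3, fix $\bar x\in K$ and take instead

$$f(x):=\rho(x)+\delta\psi(\|x-\bar x\|),\qquad\psi(r):=re^{-1/r},\quad\psi(0):=0.$$

The added term is convex and $\delta$-Lipschitz. Hence $f$ is still regular and $C\omega_\delta$-midconvex, and $m_f\ge1-C\delta$ by (5). Now $M(0)=\{\bar x\}$, while $f(x)=\delta\psi(\|x-\bar x\|)$ along $K$. So no estimate $d(x,M(0))\le\Lambda f(x)^q$ with $q>0$ holds near $\bar x$.

## 5 The Hilbert space case

In Hilbert space, Theorem 4.3 requires $I_2(\omega)=\infty$ and gives margins arbitrarily close to the Lipschitz constant. We show that for such margins the exponent cannot be lowered. The idea is that a nonisolated critical point would produce a rectifiable curve of critical points, and a tangent to that curve would contradict (5).

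**Lemma 5.1** *Let $X$ be a Hilbert space, let $I_2(\omega)<\infty$, and let $f\in\mathcal R_\omega(X)$. Suppose that on an open set $U$, the function $f$ is 1-Lipschitz and $m_f\ge c>1/\sqrt2$. Then there is $\sigma>0$ such that every $a\in U$ with $0\in\partial^cf(a)$ satisfies*

$$f(y)\ge f(a)+\sigma\|y-a\| \tag{20}$$

*for all $y$ near $a$.*

**Proof.** The set $K:=\{a\in U\mid0\in\partial^cf(a)\}$ is closed in $U$. By (5) and regularity,

$$f'(a;h)\ge c\|h\|\qquad\forall a\in K\ \ \forall h\in X. \tag{21}$$

Fix $1/\sqrt2<\tau<\sigma<c$ and put $\Lambda:=2/(\sigma-\tau)$.

*Step 1: a local lower bound.* We claim that every $a\in K$ satisfies

$$f(y)\ge f(a)-\tau\|y-a\| \tag{22}$$

for $y$ near $a$. Otherwise, there are $t_n\downarrow0$ and unit vectors $w_n$ with $f(a+t_nw_n)<f(a)-\tau t_n$. Fix a unit vector $v$. After changing its sign if necessary and passing to a subsequence, we have $\langle v,w_n\rangle\ge0$. For $\lambda>0$, the Lipschitz property gives

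$$c\lambda\le f'(a;\lambda v)\le-\tau+\limsup_n\|\lambda v-w_n\|\le-\tau+\sqrt{1+\lambda^2}.$$

The choice $\lambda=c/\tau$ yields $c^2+\tau^2\le1$, a contradiction.

*Step 2: descent to $K$.* Suppose that (22) holds on $B(a,R)\subseteq U$, and let $\Lambda\|y-a\|<R$. We claim that there is $z\in K$ with

$$f(z)+\sigma\|z-y\|\le f(y),\qquad\|z-a\|\le\Lambda\|y-a\|. \tag{23}$$

Ekeland's principle [8] gives a point $z$ that satisfies the first inequality and minimizes $f+\sigma\|\cdot-z\|$ on $B(a,R)$. By (22) and the Lipschitz property, $(\sigma-\tau)\|z-a\|\le(1+\sigma)\|y-a\|$. This gives the second inequality and shows that $z$ is interior to the ball. Hence $d(0,\partial^cf(z))\le\sigma<c$, and $z\in K$ by (5).

If $a$ is isolated in $K$, then $z=a$ for all $y$ near $a$, which gives (20). It remains to prove that the set $K'$ of nonisolated points of $K$ is empty. Suppose it is not.

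*Step 3: localization.* The set $K'$ is closed in $U$. By Step 1, it is the union of the relatively closed sets of those $a\in K'$ for which (22) holds whenever $\|y-a\|<1/n$. Baire's theorem gives $x_0\in K'$ and $B=B(x_0,\delta)\subseteq U$ such that

$$\text{(22) holds for all }a\in K'\cap B\text{ and all }y\in B. \tag{24}$$

We show that isolated points of $K$ do not accumulate at $x_0$. Fix an integer $j$ with $2^j\ge4\Lambda$, and decrease $\delta$ so that $j\omega(2^j\delta)<\sigma-\tau$.

For an isolated point $a$ of $K$ lying in $B$, let $R(a)>0$ be the largest radius of a ball about $a$ on which (20) holds. Applying (24) to the point $x_0$ gives $R(a)<\|a-x_0\|$. Using (6) $j$ times, we get

$$f(y)>f(a)+\tau\|y-a\|\qquad\text{if }0<\|y-a\|\le2^jR(a). \tag{25}$$

Suppose that an isolated point $a_0$ satisfies $(1+2^{j+1})\|a_0-x_0\|\le\delta$. We construct isolated points $a_i$ with

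$$\|a_{i+1}-a_i\|\le2\Lambda R(a_i),\qquad R(a_{i+1})\le R(a_i)/2.$$

These bounds keep $a_i$ in $B(a_0,2^jR(a_0))$, and therefore $B(a_i,2^jR(a_i))\subseteq B$.

Given $a_i$, choose $y\in B(a_i,2R(a_i))$ that violates (20) for $a=a_i$. By (25), Step 2 applies on $B(a_i,2^jR(a_i))$. It gives $a_{i+1}\in K\setminus\{a_i\}$ within distance $2\Lambda R(a_i)$ of $a_i$. By (25),

$$f(a_{i+1})>f(a_i)+\tau\|a_{i+1}-a_i\|.$$

In view of (24), the point $a_{i+1}$ is isolated. Moreover, the inequality in (25) fails for $a=a_{i+1}$ and $y=a_i$. Hence $2^jR(a_{i+1})<\|a_{i+1}-a_i\|$, which gives $R(a_{i+1})\le R(a_i)/2$.

The points $a_i$ are distinct and converge to some $b\in K'\cap B$ with $0<\|b-a_0\|\le2^jR(a_0)$. Now (25) for $a=a_0$, $y=b$ contradicts (24) for $a=b$, $y=a_0$.

After decreasing $\delta$ once more, we therefore have $K\cap B=K'\cap B$. By (24), $f$ is $\tau$-Lipschitz on $K\cap B$.

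*Step 4: a rectifiable curve in $K$.* Since $x_0\in K'$ and $I_2(\omega)<\infty$, we can choose $x_1\in K$ with $\eta:=\|x_1-x_0\|>0$ so small that

$$\Lambda^2\eta<\delta,\qquad\Big(\sum_{n\ge0}\varepsilon_n^2\Big)^{1/2}\le\frac2\Lambda,\qquad\text{where }\varepsilon_n:=\omega(\Lambda\eta2^{-n/2}).$$

We define points $\gamma(t)\in K\cap B$ for dyadic $t\in[0,1]$, starting from $\gamma(0)=x_0$ and $\gamma(1)=x_1$. Let $V_n$ and $W_n$ be the derivatives of the piecewise affine interpolants of $\gamma$ and $f\circ\gamma$ on the grid of mesh $2^{-n}$. We maintain the bound

$$\|V_n\|_2\le\Lambda\eta \tag{26}$$

in $L^2([0,1];X)$. It holds for $n=0$.

Assume that the construction and (26) are established up to level $n$. Let $a,b$ be the values of $\gamma$ at the ends of a grid interval, and put $y=(a+b)/2$. By the Cauchy–Schwarz inequality, $\|y-x_0\|\le\Lambda\eta$ and $\|b-a\|\le\Lambda\eta2^{-n/2}$. Step 2, applied on $B$, gives $z\in K\cap B$. We take $z$ as the value of $\gamma$ at the midpoint of the interval. By (23) and (3),

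$$\sigma\|z-y\|\le\frac{f(a)+f(b)}2-f(z)+\frac{\varepsilon_n}4\|b-a\|.$$

After multiplication by $2^{n+1}$, this gives the pointwise estimate

$$\sigma\|V_{n+1}-V_n\|\le|W_{n+1}-W_n|+\frac{\varepsilon_n}2\|V_n\|.$$

The same estimate holds at all earlier levels. Both $(V_i)$ and $(W_i)$ are dyadic martingales, so their increments are orthogonal in $L^2$. Also $|W_{n+1}|\le\tau\|V_{n+1}\|$ pointwise, by Step 3. Minkowski's inequality now gives

$$\sigma\|V_{n+1}-V_0\|_2\le\|W_{n+1}\|_2+\frac{\Lambda\eta}2\Big(\sum_i\varepsilon_i^2\Big)^{1/2}\le\tau\|V_{n+1}\|_2+\eta.$$

Hence $(\sigma-\tau)\|V_{n+1}\|_2\le2\eta$, which is (26) at level $n+1$.

By (26) and orthogonality, $V_n$ converges in $L^2$ to some $V$. The curve $\gamma(t)=x_0+\int_0^tV$ extends our dyadic points, so it lies in the closed set $K\cap B$. Since $x_1\ne x_0$, it has a nonzero derivative $v$ at some $t\in(0,1)$. As $f$ is Lipschitz near $\gamma(t)$ and $\tau$-Lipschitz on $K\cap B$,

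$$f'(\gamma(t);v)=\lim_{s\downarrow0}\frac{f(\gamma(t+s))-f(\gamma(t))}s\le\tau\|v\|.$$

This contradicts (21). ■

**Theorem 5.2** *Let $X$ be an infinite-dimensional Hilbert space, let $\omega$ be a modulus, and let $c\in(1/\sqrt2,1)$. The following are equivalent.*

*(i) $I_2(\omega)<\infty$.*

*(ii) If $f\in\mathcal R_\omega(X)$ is 1-Lipschitz and $m_f\ge c$ on a neighborhood of $\bar x$, then $M$ is calm at $(f(\bar x),\bar x)$.*

**Proof.** Assume (i). If $0\in\partial^cf(\bar x)$, calmness follows from (20). Otherwise, it follows from the first paragraph of the proof of Theorem 3.2. If (i) fails, Theorem 4.3 with $p=2$ and $\varepsilon=1-c$ disproves (ii). ■

By Remark 3.3, the neighborhood in (ii) cannot be reduced to the single point $\bar x$ when $I_1(\omega)=\infty$. Thus, for $\omega(r)=|\log r|^{-\alpha}$ with $1/2<\alpha\le1$, the margin $c$ ensures calmness when it holds near $\bar x$, but not when it holds only at $\bar x$.

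## 6 Conclusion

On the scale (3), and in infinite dimensions, the boundary criterion of [9] extends from convex to regular locally Lipschitz functions exactly as far as Dini's condition. In $\ell^1$, the space of the original counterexample, imposing the criterion uniformly at all points does not move this threshold. In Hilbert space, a uniform margin larger than $1/\sqrt2$ times the Lipschitz constant moves it to the square Dini condition.

That restriction on the margin enters only in Step 1 of Lemma 5.1. We have not decided whether an arbitrarily small uniform margin suffices in Hilbert space when $I_2(\omega)<\infty=I_1(\omega)$.

## References

[1] F. Albiac and N.J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.

[2] M. Badger and S. McCurdy, *Subsets of rectifiable curves in Banach spaces: sharp exponents in traveling salesman theorems*, arXiv:2002.11878.

[3] J.M. Borwein and M. Fabian, *On convex functions having points of Gateaux differentiability which are not points of Fréchet differentiability*, Canad. J. Math., 45 (1993), pp. 1121–1134.

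[4] P. Cannarsa and C. Sinestrari, *Semiconcave Functions, Hamilton–Jacobi Equations, and Optimal Control*, Birkhäuser, Boston, 2004.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] J. Diestel, *Sequences and Series in Banach Spaces*, Springer, New York, 1984.

[7] N. Edelen, A. Naber and D. Valtorta, *Effective Reifenberg theorems in Hilbert and Banach spaces*, arXiv:1806.01250.

[8] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[9] R. Henrion and A. Jourani, *Boundary-oriented subdifferential characterization of calmness for convex systems*, WIAS Preprint No. 645, Berlin, 2001.

[10] R. Henrion and J. Outrata, *A subdifferential condition for calmness of multifunctions*, J. Math. Anal. Appl., 258 (2001), pp. 110–130.

[11] A.D. Ioffe, *Regular points of Lipschitz functions*, Trans. Amer. Math. Soc., 251 (1979), pp. 61–69.

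[12] P.W. Jones, *Rectifiable sets and the traveling salesman problem*, Invent. Math., 102 (1990), pp. 1–15.

[13] A.Y. Kruger, M.A. López and M. Théra, *Perturbation of error bounds*, Math. Program., 168 (2018), pp. 533–554.

[14] A.Y. Kruger, H.V. Ngai and M. Théra, *Stability of error bounds for convex constraint systems in Banach spaces*, SIAM J. Optim., 20 (2010), pp. 3280–3296.

[15] R. Schul, *Subsets of rectifiable curves in Hilbert space – the analyst's TSP*, J. Anal. Math., 103 (2007), pp. 331–375.

[16] E.M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

[17] X.Y. Zheng and K.F. Ng, *Stability of error bounds for conic subsmooth inequalities*, ESAIM Control Optim. Calc. Var., 25 (2019), article 55.

[18] X.Y. Zheng and Z. Wei, *Perturbation analysis of error bounds for quasi-subsmooth inequalities and semi-infinite constraint systems*, SIAM J. Optim., 22 (2012), pp. 41–65.
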